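# A stabilized DCA for DC fitting: convergence of the fit without bounded iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares fitting by a DC (Difference of Convex functions) model. Ho, Le Thi and Pham Dinh proved that the limit points of their DCA (DC Algorithm) with successive DC decomposition are critical when the iterates are bounded. We show that without boundedness its fitted values can circle forever, even for rational, strongly convex components with Lipschitz gradients. We then propose another successive decomposition, which keeps monotonicity and one convex subproblem per iteration. For finite semialgebraic convex components, the new fitted values have finite length and converge at a rate $O(k^{-\kappa})$ for some $\kappa>0$. This holds from every starting point, even if the parameters diverge or no minimizer exists, and needs neither smoothness nor strong convexity. A second parameter rule gives finite length for components definable in $\mathbb R_{\mathrm{an},\exp}$. In both cases the limit satisfies the normal equations on one of finitely many manifolds that do not depend on the responses. For piecewise-linear components, with the first rule and active slopes as subgradients, the parameters converge linearly.

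**Keywords:** DC programming, DCA, successive DC decomposition, DC fitting, unbounded iterates, o-minimal structures

## 1. Introduction

Consider data $(x_i,y_i)$, $i=1,\dots,m$, and a model $f(x,\alpha)$ with parameter $\alpha\in\mathbb R^n$. Suppose that $f(x_i,\cdot)=g_i-h_i$, where $g_i,h_i:\mathbb R^n\to\mathbb R$ are convex. The DC fitting problem is

$$
\min\Big\{F(\alpha):=\|z(\alpha)-y\|^2:\ \alpha\in\mathbb R^n\Big\},\qquad z(\alpha):=\big(f(x_i,\alpha)\big)_{i=1}^m. \tag{1}
$$

We call $z(\alpha)$ the *fit*.

Ho, Le Thi and Pham Dinh [1] solve (1) by DCA$^k$, a variant of DCA [2] that rebuilds the DC decomposition at each iterate. Their main result [1, Theorem 2] states that $F(\alpha^k)$ is non-increasing and that, if the iterates and subgradients are bounded, every limit point is critical for a limiting decomposition.

Boundedness is a real restriction in fitting. For example, fit $y_i=x_ie^{x_i}$ at four distinct points by $\alpha_1e^{\alpha_2x}+\alpha_3e^{\alpha_4x}$. The infimum is zero and is not attained, so every minimizing sequence diverges. In such problems the natural question is whether the fit converges.

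The stronger convergence results known for DCA and majorization-minimization also concern bounded runs or accumulation points. This includes the Kurdyka–Łojasiewicz theory of [3, 4] and its application to subanalytic DC programs in [5]. The closest work on (1) is that of Cui, Pang and Sen [6]. For components that are finite maxima of smooth convex functions, they obtain directional stationarity of accumulation points, and sequential convergence through the Kurdyka–Łojasiewicz property. The recent whole-sequence theorem in [7] likewise assumes bounded iterates.

Divergent trajectories have been studied for smooth gradient flows. Kranz et al. [8] show that the loss tends to an asymptotic critical value, and Do, Jentzen and Kuckuck [9] study the direction of the parameters. We know of no earlier DC algorithm whose fit is proved to converge for all semialgebraic components.

**Contributions:** We first show that the fit of DCA$^k$ need not converge, even for very regular components (Proposition 1). We then construct a stabilized scheme, S-DCA$^k$. For arbitrary finite convex components, its limit points satisfy a condition strictly stronger than that of [1] (Theorem 1).

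Our main result is Theorem 2. For semialgebraic components, the fit has finite length and converges at a polynomial rate, with no further assumption. The same holds in every polynomially bounded o-minimal structure. With a second parameter rule, finite length holds in $\mathbb R_{\mathrm{an},\exp}$. Theorem 3 describes the limit, including the case in which no parameter represents it. We do not claim the directional stationarity obtained in [6, 7] under a max structure.

The main tool is a Łojasiewicz-type inequality, stated in the space of fits and valid uniformly over all parameters (Lemma 2). Its proof builds on the selection of curves of smallest slope [10, 11] and on the theory of asymptotic critical values [12, 13]. The norm penalty weighted by $1/(1+\|\alpha\|)$ comes from Ekeland's treatment of the Cerami condition [14].

Section 2 develops the scheme and its convergence theory. Section 3 treats piecewise-linear fitting, and Section 4 concludes. Appendix A contains the counterexample.

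## 2. Solution method based on successive DC decomposition

As in [1], put $p_{i1}=g_i-y_i$, $p_{i2}=h_i$, $p_i=p_{i1}-p_{i2}$ and $p=(p_1,\dots,p_m)$. We write $t^\pm=\max\{\pm t,0\}$, and $\|\cdot\|$ is the Euclidean norm. Constants $C$ may change from line to line.

A *base* is a pair $\xi=(\alpha,\gamma)$, where $\gamma=(\gamma_{ij})\in\mathbb R^{2mn}$ and $\gamma_{ij}\in\partial p_{ij}(\alpha)$. The set of bases is closed, and $\gamma$ is bounded when $\alpha$ is. To a base we attach the numbers

$$
r_i=p_i(\alpha),\qquad \rho=1+\|\alpha\|,\qquad \Gamma=1+\|\gamma\|,
$$

and the functions of $w\in\mathbb R^n$

$$
D_{ij}(w)=p_{ij}(w)-p_{ij}(\alpha)-\langle\gamma_{ij},w-\alpha\rangle,\qquad e_i(w)=\langle\gamma_{i1}-\gamma_{i2},w-\alpha\rangle .
$$

Each $D_{ij}$ is convex and nonnegative, and

$$
p_i=r_i+e_i+D_{i1}-D_{i2}. \tag{2}
$$

The functions $D_{ij}$ and $e_i$ do not depend on $y$.

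### 2.1. The scheme DCA$^k$ and its limitations

Put $\ell_i=r_i+e_i$ and $D_i=D_{i1}+D_{i2}$. The decomposition of [1] at $\xi$ is $F=\widehat G_\xi-\widehat H_\xi$, where

$$
\widehat G_\xi=2\sum_i\big[(D_{i1}+\ell_i^+)^2+(D_{i2}+\ell_i^-)^2\big],\qquad \widehat H_\xi=\sum_i(D_i+|\ell_i|)^2 .
$$

With the subgradient $\beta=2\sum_ir_i(\gamma_{i1}-\gamma_{i2})\in\partial\widehat H_\xi(\alpha)$ of [1, Eq. (17)], an iteration of DCA$^k$ minimizes the convex function

$$
\begin{aligned}
M_\xi&=\sum_i\big[r_i^2+2r_ie_i+2e_i^2+4\ell_i^+D_{i1}+4\ell_i^-D_{i2}+2D_{i1}^2+2D_{i2}^2\big]\\
&=F+\sum_i\big[e_i^2+2|\ell_i|D_i+D_i^2\big].
\end{aligned} \tag{3}
$$

If $\alpha$ minimizes $M_\xi$, then $\beta\in\partial\widehat G_\xi(\alpha)\cap\partial\widehat H_\xi(\alpha)$. Thus $\alpha$ is critical in the sense of [1, Theorem 2].

This notion is weak. Take $m=n=1$, $p_{11}(w)=\max\{0,1+w,1+3w\}$ and $p_{12}=0$, with $\alpha=0$ and $\gamma_{11}=3$. The directional derivatives of $M_\xi$ at $0$ in the directions $-1$ and $1$ are $2$ and $6$. Hence $0$ is critical and DCA$^k$ can stay there, although $F$ is convex and $F(0)=1>\min F=0$.

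A second limitation appears on unbounded runs.

**Proposition 1.** *There is an instance of (1) with $n=2$ and $m=4$, whose components are rational and strongly convex with Lipschitz gradients, that has the following property. For every $\alpha^0$ of sufficiently large norm, the DCA$^k$ sequence is uniquely determined and the limit points of $z(\alpha^k)$ fill a circle.*

The proof is in Appendix A. Convergence of the fit in this generality therefore requires a change of algorithm.

### 2.2. Stabilized DCA$^k$ for solving the problem (1)

We split the term of $p_i^2$ that is linear in $p_i-r_i$ according to the sign of $r_i$, in the spirit of [6]. We apply the squaring identity of [1] only to the increment $p_i-r_i$. Define the nonnegative convex functions

$$
A_i=D_{i1}+e_i^+,\qquad B_i=D_{i2}+e_i^-,\qquad N_i=A_i+B_i,\qquad N=\sum_iN_i .
$$

By (2), $p_i-r_i=A_i-B_i$, so that $\|z(w)-z(\alpha)\|\le N(w)$. The functions

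$$
\begin{aligned}
G_\xi&=\sum_i\big[r_i^2+2r_ie_i+2r_i^+D_{i1}+2r_i^-D_{i2}+2A_i^2+2B_i^2\big],\\
H_\xi&=\sum_i\big[2r_i^+D_{i2}+2r_i^-D_{i1}+N_i^2\big]
\end{aligned} \tag{4}
$$

are convex, and $G_\xi-H_\xi=\sum_i(r_i+A_i-B_i)^2=F$.

For $\mu,\varepsilon\ge0$ we add to both components the convex function

$$
P_{\xi,\mu,\varepsilon}(w)=\mu N(w)+\Big(\frac{\mu}{\rho^2}+\frac{\varepsilon}{\rho}\Big)\|w-\alpha\|_1 .
$$

The second component $H_\xi+P_{\xi,\mu,\varepsilon}$ is nonnegative and vanishes at $\alpha$, so $0$ is one of its subgradients there. The corresponding DCA step minimizes

$$
\Psi_{\xi,\mu,\varepsilon}:=G_\xi+P_{\xi,\mu,\varepsilon}=F+H_\xi+P_{\xi,\mu,\varepsilon}. \tag{5}
$$

For $\mu>0$ this convex function is coercive, so it has a minimizer.

---

**Stabilized DCA with successive DC decomposition (S-DCA$^k$)**

**Initialization:** Choose $\alpha^0\in\mathbb R^n$. Put $\mu_0=1/2$ and $k=0$.

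**repeat**

1. Choose any base $\xi^k=(\alpha^k,\gamma^k)$. Choose $\varepsilon_k\in(0,\mu_k]$, with $\varepsilon_k\ge\varepsilon_{k-1}$ if $k\ge1$ and $\mu_k=\mu_{k-1}$.
2. Compute a minimizer $\alpha^{k+1}$ of $\Psi_{\xi^k,\mu_k,\varepsilon_k}$.
3. If $F(\alpha^k)-F(\alpha^{k+1})\le\mu_k^2/(\rho_k\Gamma_k)^2$, put $\mu_{k+1}=\mu_k/2$. Otherwise put $\mu_{k+1}=\mu_k$.
4. Increase $k$ by one.

---

We analyze the infinite sequence. The following two rules satisfy the requirements of step 1 and use no constant of the problem.

- **Rule A.** Take $\varepsilon_k=\mu_k^{1+1/t_k}$, where $t_k=\max\big\{2,\ \max_{l\le k}\log\rho_l/\log(1/\mu_l)\big\}$.
- **Rule B.** Take $\varepsilon_k=\eta_j$ when $\mu_k=2^{-j}$, where $\eta_1=1/2$ and $\eta_{j+1}=\exp(-1/\eta_j)$.

Write $F_k=F(\alpha^k)$, $z^k=z(\alpha^k)$, $d^k=\alpha^{k+1}-\alpha^k$ and

$$
\lambda_k=\|z^{k+1}-z^k\|+\|d^k\|/\rho_k^2 .
$$

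**Theorem 1.** *Convergence properties of S-DCA$^k$ for arbitrary finite convex components*

*i) The sequence $\{F_k\}$ is non-increasing, and $\mu_k\to0$.*

*ii) For every limit point $\alpha^*$ of $\{\alpha^k\}$ there are $\gamma^*_{ij}\in\partial p_{ij}(\alpha^*)$ such that*

$$
0\in\sum_i\Big[p_i(\alpha^*)^+\big(\partial p_{i1}(\alpha^*)-\gamma_{i2}^*\big)+p_i(\alpha^*)^-\big(\partial p_{i2}(\alpha^*)-\gamma_{i1}^*\big)\Big]. \tag{6}
$$

*Condition (6) implies criticality in the sense of [1, Theorem 2]. The converse is false.*

*Proof.* i) The function (5) equals $F_k$ at $\alpha^k$. Comparing with its value at $\alpha^{k+1}$ gives

$$
\mu_k\lambda_k+\varepsilon_k\|d^k\|/\rho_k\le F_k-F_{k+1}. \tag{7}
$$

We also have

$$
\log\rho_{k+1}-\log\rho_k\le\|d^k\|/\rho_k. \tag{8}
$$

Suppose that $\mu_k$ is eventually constant. Then $\varepsilon_k$ is bounded away from zero. By (7) and (8), $\rho_k$ is bounded, and hence so is $\Gamma_k$. Since $F_k-F_{k+1}\to0$, the test in step 3 succeeds for all large $k$, a contradiction.

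ii) Along a subsequence, $\xi^k$ tends to a base $\xi^*=(\alpha^*,\gamma^*)$. For fixed $w$, pass to the limit in $F_{k+1}\le\Psi_{\xi^k,\mu_k,\varepsilon_k}(w)$. This gives $G_{\xi^*}(\alpha^*)=F(\alpha^*)\le G_{\xi^*}(w)$.

The terms $A_i^2$ and $B_i^2$ have zero derivative at $\alpha^*$. Therefore $\partial G_{\xi^*}(\alpha^*)$ is twice the set in (6), which proves (6).

By (3) and (4), the directional derivatives at $\alpha^*$ satisfy

$$
M'_{\xi^*}-G'_{\xi^*}=2\sum_i\big(r_i^+D'_{i1}+r_i^-D'_{i2}\big)\ge0 .
$$

Thus (6) implies that $\alpha^*$ minimizes $M_{\xi^*}$, and so is critical. At the critical point of the example in Section 2.1, condition (6) reads $0\in[1,3]$ and fails. ∎

### 2.3. Convergence of the fit

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^q$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is.

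The structure is *polynomially bounded* if every definable function $\mathbb R\to\mathbb R$ is bounded by a polynomial near $+\infty$. The semialgebraic sets form such a structure. The structure $\mathbb R_{\mathrm{an},\exp}$, generated by $\exp$ and the restricted analytic functions, is o-minimal but not polynomially bounded.

We use the following facts. See [15] for (O1)–(O3), [15, 16] for (O4), and [17] for (O5).

- **(O1)** First-order formulas in definable sets define definable sets. A definable family of nonempty sets has a definable selection.
- **(O2)** Apart from finitely many points, a definable function of one variable is locally continuous and locally constant or strictly monotone. In a definable family, the number of exceptional points, including the boundary points of the domains, is uniformly bounded.
- **(O3)** A definable set has a finite partition into definable $C^1$ manifolds on which a given definable map is $C^1$. Taking closures preserves dimension. A definable map from a set of dimension at most $m$ to $\mathbb R^m$ has finite fibers outside a definable set of dimension less than $m$.
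- **(O4)** Let $\phi:T\times(0,1)\to\mathbb R$ be definable in a polynomially bounded structure. There is a finite set $E\subset\mathbb R$ such that, for each $\tau\in T$, either $\phi(\tau,s)=0$ for small $s$, or $\phi(\tau,s)/s^q$ has a finite nonzero limit as $s\downarrow0$ for some $q\in E$.
- **(O5)** Every function $\mathbb R\to\mathbb R$ definable in $\mathbb R_{\mathrm{an},\exp}$ is bounded near $+\infty$ by an iterate of $\exp$.

Call a base *$(\mu,\varepsilon)$-critical* if

$$
F(\alpha)\le\Psi_{\xi,\mu,\varepsilon}(w)+\frac{\mu^2}{(\rho\Gamma)^2}\qquad\text{for all }w\in\mathbb R^n. \tag{9}
$$

This property persists when $\mu$ or $\varepsilon$ increases. If the test in step 3 succeeds, then $\xi^k$ is $(\mu_k,\varepsilon_k)$-critical, because the minimum of (5) is at least $F_{k+1}$.

Call $z^*\in\mathbb R^m$ a *critical fit for $y$* if, for every $\delta>0$, some $(\delta,\delta)$-critical base satisfies $\|z(\alpha)-z^*\|<\delta$. Section 2.4 explains the geometric meaning of this notion.

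**Theorem 2.** *Convergence of S-DCA$^k$ without bounded iterates*

*Let the convex functions $g_i,h_i:\mathbb R^n\to\mathbb R$ be definable in one o-minimal structure. The starting point and the subgradients are arbitrary.*

*i) If the structure is polynomially bounded and Rule A is used, then for some $\kappa>0$, which may depend on the run,*

$$
\sum_{l\ge k}\lambda_l=O(k^{-\kappa}).
$$

*ii) In any o-minimal structure there is a positive definable function $\omega$, defined near $0^+$ and depending only on the problem, with the following property. If $\varepsilon_k\le\omega(\mu_k)$ for all large $k$, then $\sum_k\lambda_k<\infty$. Rule B meets this condition if the structure is $\mathbb R_{\mathrm{an},\exp}$.*

*iii) In both cases $\{z^k\}$ has finite length and converges to a critical fit $z^*$, with $\|z^k-z^*\|=O(k^{-\kappa})$ in case i). Moreover, either $\|\alpha^k\|\to\infty$, or $\{\alpha^k\}$ has finite length and converges to a point satisfying (6).*

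Sums, products and maxima of DC functions with semialgebraic components again have such components; for products, use the squaring identity of [1]. Part i) therefore covers polynomial models and ReLU networks of any depth. Part ii) covers exponential sums.

The proof needs two lemmas. Put

$$
\chi(\xi)=\big(p(\alpha),\ \alpha/\rho,\ \gamma/\Gamma\big).
$$

This map is bounded on every sublevel set of $F$, even when that set is unbounded. The tolerance in (9) is chosen so that the following estimate does not involve the sizes of $\alpha$ and $\gamma$.

**Lemma 1.** *For each $\bar F\ge0$ there is $C_0=C_0(m,n,\bar F)$ with the following property. Let $0<\mu\le1/2$ and $0\le\varepsilon\le\mu$. Consider a continuous path of $(\mu,\varepsilon)$-critical bases, parametrized by a compact interval, on which $F\le\bar F$. Let $L<\infty$ be the length of its image under $\chi$, and $V<\infty$ the total variation of $\log\rho$ along it. Then the values of $F$ at its endpoints differ by at most*

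$$
C_0(\mu L+\varepsilon V+\mu^2).
$$

*Proof.* Put $\delta(\xi)=\mu/(\rho\Gamma)^2$. Take two bases $\xi,\xi'$ on the path with

$$
\Delta:=\|\chi(\xi')-\chi(\xi)\|\le\delta(\xi).
$$

Since $1/\rho=1-\|\alpha/\rho\|$, we have $|1/\rho'-1/\rho|\le\Delta\le1/(2\rho)$. Hence $2\rho/3\le\rho'\le2\rho$ and $|\rho'-\rho|\le2\rho^2\Delta$. The identity

$$
\alpha'-\alpha=\rho'\Big(\frac{\alpha'}{\rho'}-\frac\alpha\rho\Big)+(\rho'-\rho)\frac\alpha\rho
$$

now yields

$$
\|\alpha'-\alpha\|\le4\rho^2\Delta,\qquad \frac{\|\alpha'-\alpha\|}{\rho}\le2\Delta+2\Big|\log\frac{\rho'}{\rho}\Big| .
$$

In the same way, $\|\gamma'-\gamma\|\le4\Gamma^2\Delta$. By convexity, the functions attached to $\xi$ satisfy

$$
D_{ij}(\alpha')\le\langle\gamma'_{ij}-\gamma_{ij},\alpha'-\alpha\rangle\le16(\rho\Gamma)^2\Delta^2\le16\mu\Delta .
$$

By (2), $|e_i(\alpha')|\le\Delta+32\mu\Delta$. Hence $N(\alpha')\le C\Delta$, and $H_\xi(\alpha')\le C\mu\Delta$ because $\Delta\le\mu$. Using (5) and (9) with $w=\alpha'$, we obtain

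$$
F(\alpha)-F(\alpha')\le C\Big(\mu\Delta+\varepsilon\Big|\log\frac{\rho'}{\rho}\Big|\Big)+\mu\,\delta(\xi). \tag{10}
$$

Now subdivide the path. From the current base $\xi$, move to the first later base at which $\Delta=\delta(\xi)$, or to the endpoint if there is none. The function $\delta$ has a positive minimum on the path, so uniform continuity shows that finitely many moves suffice.

The last term in (10) equals $\mu\Delta$ on every move except possibly the final one, where it is at most $\mu^2$. Summing (10) bounds the decrease of $F$. Reversing the path bounds the increase. ∎

**Lemma 2.** *Let the components be definable and let $c\ge0$. There are $s_0>0$ and positive functions $\varphi,\sigma$ on $(0,s_0)$ with the following properties. The function $\varphi$ is non-increasing and integrable, and $\sigma$ is non-decreasing and definable. Every $(\mu,\varepsilon)$-critical base with $F(\alpha)=c+s$ and $0<s<s_0$ satisfies*

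$$
\mu\,\varphi(s)\ge1\qquad\text{or}\qquad\varepsilon\ge\sigma(s). \tag{11}
$$

*In a polynomially bounded structure one can take $\varphi(s)=s^{a-1}$ and $\sigma(s)=\tau s$ for some $a\in(0,1)$ and $\tau>0$.*

*Proof.* Let $\mathcal B(s,\mu,\varepsilon)$ be the set of $(\mu,\varepsilon)$-critical bases with $F(\alpha)=c+s$. These sets form a definable family. Throughout, $s>0$ is small and Lemma 1 is used with $\bar F=c+1$. Note that a curve with monotone coordinates has length at most the $\ell_1$ distance between its endpoints.

*Step 1: the general case.* Define

$$
\theta(s)=\inf\big(\{1\}\cup\{\mu>0:\ \mathcal B(s,\mu,\varepsilon)\ne\emptyset\text{ for all }\varepsilon>0\}\big),\qquad\bar\theta(s)=\theta(s)+s .
$$

Suppose that $\theta(s)\to0$. By (O2), $\bar\theta$ is increasing near $0$. We claim that there is a bounded definable curve $u$ such that, for small $s$,

$$
s\le C\,\bar\theta(s)\big(\|u(s)-u(s/2)\|_1+\bar\theta(s)\big). \tag{12}
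$$

Let $\mathcal R(s)$ be the set of values of $\rho$ on $\mathcal B(s,\bar\theta(s),\bar\theta(s))$. By o-minimality, it is either bounded for all small $s$ or unbounded for all small $s$.

In the bounded case, the nonempty sets $\mathcal B(s,\bar\theta(s),\varepsilon)$ with $0<\varepsilon\le\bar\theta(s)$ lie in a compact set of bases. Letting $\varepsilon\downarrow0$ in (9) shows that $\mathcal B(s,\bar\theta(s),0)\neq\emptyset$. Select a base $\xi(s)$ in this set definably, and put $u=\chi\circ\xi$. Near $0$, the path $\xi$ is continuous, and $\rho$ and the coordinates of $u$ are monotone. All its bases on $[s/2,s]$ are $(\bar\theta(s),0)$-critical, so Lemma 1 gives (12).

In the unbounded case, $\mathcal R(s)$ contains all large $R$. For $R\in\mathcal R(s)$, select definably a base $\xi(s,R)\in\mathcal B(s,\bar\theta(s),\bar\theta(s))$ with $\rho=R$. The limit

$$
u(s)=\lim_{R\to\infty}\chi(\xi(s,R))
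$$

exists and is bounded and definable. Its coordinates are monotone near $0$.

By (O2), there is an integer $n_0$ such that, for every $R$, the maps $\xi(\cdot,R)$ and $\chi(\xi(\cdot,R))$ together have fewer than $n_0$ exceptional points. Fix $s$ and divide $[s/2,s]$ into $2n_0$ closed intervals of equal length. For each $R$, one of them contains no exceptional point. The same interval $[s',s'']$ does so along a sequence $R\to\infty$.

For large $R$ in this sequence, $\xi(\cdot,R)$ is defined at $s'$, and hence on all of $[s',s'']$. It is continuous there, with $V=0$ and with monotone $\chi$-coordinates. Apply Lemma 1 with $\mu=\varepsilon=\bar\theta(s)$ and let $R\to\infty$. This gives

$$
\frac{s}{4n_0}\le C_0\bar\theta(s)\big(\|u(s'')-u(s')\|_1+\bar\theta(s)\big).
$$

Monotonicity of the coordinates of $u$ gives (12).

*Step 2: consequences of (12).* Put $\psi(s)=\|u(s)-u(s/2)\|_1+\sqrt s$, which tends to $0$. Distinguishing $\bar\theta(s)\le\sqrt s$ from $\bar\theta(s)>\sqrt s$, we deduce that $s\le C\bar\theta(s)\psi(s)$. In particular $s\le\bar\theta(s)/2$ for small $s$. Hence, for some $C_1>0$,

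$$
\theta(s)\ge\frac{2}{\varphi(s)},\qquad\text{where }\varphi(s):=\frac{C_1\psi(s)}{s}. \tag{13}
$$

The definable function $\varphi$ tends to $\infty$ at $0$, so it is decreasing near $0$.

To see that it is integrable, put $U(s)=\|u(s)-u(0^+)\|_1$. For small $s$ we have $\|u(s)-u(s/2)\|_1=U(s)-U(s/2)$. For small $s_0$ and every $0<\delta<s_0$,

$$
\int_\delta^{s_0}\frac{U(s)-U(s/2)}{s}\,ds\le\int_{s_0/2}^{s_0}\frac{U(s)}{s}\,ds\le U(s_0)\log2 .
$$

If $\theta(s)$ does not tend to $0$, then $\theta\ge2/\varphi$ near $0$ for a constant $\varphi$.

In either case, for each small $s$ the set $\mathcal B(s,1/\varphi(s),\varepsilon)$ is empty for some $\varepsilon\in(0,s]$. Select such an $\varepsilon=\sigma(s)$ definably. Since $\sigma$ is positive and tends to $0$, it is increasing near $0$. This proves (11).

*Step 3: the polynomially bounded case.* For $\tau\in(0,1]$ define

$$
\theta_\tau(s)=\inf\big(\{1\}\cup\{\mu>0:\ \mathcal B(s,\mu,\tau s)\ne\emptyset\}\big),\qquad\bar\theta_\tau(s)=\theta_\tau(s)+s .
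$$

It suffices to find $\tau$ and $a$ such that $\theta_\tau(s)\ge s^{1-a}$ near $0$. We may therefore assume that $\theta_\tau(s)\to0$ for every $\tau$.

Select $\xi(\tau,s)\in\mathcal B(s,\bar\theta_\tau(s),\tau s)$, definably in both variables, wherever this set is nonempty. For each $\tau$ the selection exists for all small $s$. Apply (O4) to $\rho(\tau,s)$, extended by $1$ elsewhere. Only finitely many exponents occur, and $\rho(\tau,\cdot)$ is monotone near $0$. Hence there is $Q\ge1$, *independent of $\tau$*, that bounds the variation of $\log\rho(\tau,\cdot)$ on $[s/2,s]$ once $s$ is small enough, depending on $\tau$.

With $u=\chi(\xi(\tau,\cdot))$, Lemma 1 gives

$$
\frac s2\le C_0\big(\bar\theta_\tau(s)\|u(s)-u(s/2)\|_1+\tau sQ+\bar\theta_\tau(s)^2\big).
$$

Fix $\tau\le1/(4C_0Q)$. Then (12) holds for $\bar\theta_\tau$, and so (13) holds for $\theta_\tau$. By (O4), $\psi(s)=O(s^{2a})$ for some $a\in(0,1)$. Thus $\theta_\tau(s)\ge s^{1-a}$ near $0$. ∎

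*Proof of Theorem 2.* Put $c=\lim F_k$ and $I_j=\{k:\mu_k=2^{-j}\}$ for $j\ge1$. By Theorem 1, each $I_j$ is finite and nonempty. Let $k_j$ be its last element and put $s_j=F_{k_j}-c$. Then $s_j\to0$, and $\xi^{k_j}$ is $(2^{-j},\varepsilon_{k_j})$-critical. Summing (7) gives

$$
\sum_{k\in I_{j+1}}\lambda_k\le2^{j+1}s_j,\qquad\sum_{k\in I_{j+1}}\varepsilon_k\frac{\|d^k\|}{\rho_k}\le s_j. \tag{14}
$$

i) By Lemma 2, and since $1/(1-a)\ge1+a$, for large $j$ we have

$$
s_j\le2^{-j(1+a)}+\varepsilon_{k_j}/\tau. \tag{15}
$$

We first show that the non-decreasing sequence $\{t_k\}$ is bounded. Suppose not. Then eventually $1/t_k\le a$, and (15) gives $s_j\le C\varepsilon_{k_j}$. For $k\in I_{j+1}$,

$$
\varepsilon_k\ge(2^{-j-1})^{1+1/t_{k_j}}\ge\varepsilon_{k_j}/4 .
$$

By (14), the sums $\sum_{k\in I_{j+1}}\|d^k\|/\rho_k$ are therefore bounded uniformly in $j$. By (8), $\log\rho_k\le Cj$ for $k\in I_j$. This bounds $t_k$, a contradiction.

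Let $\bar t=\sup_kt_k$ and $b=\min\{a,1/\bar t\}$. Then (15) gives $s_j=O(2^{-j(1+b)})$. By (14),

$$
\sum_{l>k_j}\lambda_l=O(2^{-bj}). \tag{16}
$$

It remains to count iterations. For $k\in I_j$ we have $\rho_k\le2^{j\bar t}$. The supremum of $\Gamma$ over bases with $\rho\le R$ is a finite, non-decreasing, definable function of $R$. It grows at most polynomially, so $\rho_k\Gamma_k\le2^{Cj}$.

Every iteration in $I_j$ except the last fails the test in step 3, and so decreases $F$ by at least $2^{-Cj}$. As $F\ge0$, it follows that $k_j\le2^{C_2j}$ for some $C_2>0$. For $k\in I_{j+1}$ we thus have $k_j<k\le2^{C_2(j+1)}$, and (16) proves i) with $\kappa=b/C_2$.

ii) Let $\mathcal C$ be the definable set of values $\|z^*-y\|^2$ at critical fits $z^*$ for $y$. Every limit point of the bounded sequence $\{z^{k_j}\}$ is a critical fit, so $c\in\mathcal C$.

Apply Lemma 2 at any $c'\ge0$. If $c'+s\in\mathcal C$ with $0<s<s_0$, then for arbitrarily small $\delta$ there are $(\delta,\delta)$-critical bases with values in $(c'+s/2,c'+s_0)$. By (11), $\delta\ge\min\{1/\varphi(s/2),\sigma(s/2)\}$, which is absurd. Hence $\mathcal C$ contains no interval and is finite.

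Let $\sigma_{c'}$ be the function given by Lemma 2 at $c'$, and define

$$
\omega(\mu)=\tfrac12\min_{c'\in\mathcal C}\sigma_{c'}(\mu^2).
$$

Assume that $\varepsilon_k\le\omega(\mu_k)$ eventually, and apply (11) at $c$. For large $j$ with $s_j>0$, either $\varphi(s_j)\ge2^j$ or $\sigma_c(s_j)<\sigma_c(4^{-j})$. By monotonicity of these two functions,

$$
s_j\le4^{-j}+\operatorname{meas}\{s\in(0,s_0):\varphi(s)\ge2^j\}.
$$

Since $\sum_j2^j\mathbf 1_{\{\varphi\ge2^j\}}\le2\varphi$ and $\varphi$ is integrable, we get $\sum_j2^js_j<\infty$. Now (14) gives $\sum_k\lambda_k<\infty$.

In $\mathbb R_{\mathrm{an},\exp}$, fact (O5) gives $1/\omega(2^{-j})\le\exp_q(2^j)$ for large $j$, where $\exp_q$ is some iterate of $\exp$. Under Rule B, $1/\eta_j=\exp_q(1/\eta_{j-q})$, and $1/\eta_{j-q}\ge2^j$ for large $j$. Hence $\eta_j\le\omega(2^{-j})$ eventually.

iii) Since $\|z^{k+1}-z^k\|\le\lambda_k$, the fit has finite length, and its distance to its limit is at most $\sum_{l\ge k}\lambda_l$. The bases $\xi^{k_j}$ show that the limit is a critical fit.

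Next, $1/\rho_k-1/\rho_{k+1}\le\|d^k\|/\rho_k^2\le\lambda_k$. The sequence $1/\rho_k+\sum_{l<k}\lambda_l$ is therefore non-decreasing and bounded, so $1/\rho_k$ converges. If its limit is zero, then $\|\alpha^k\|\to\infty$. Otherwise $\rho_k$ is bounded, so $\sum_k\|d^k\|<\infty$, and Theorem 1 applies to the limit. ∎

### 2.4. Description of the limit fit

When the parameters diverge, condition (6) is not available. The next theorem supplies normal equations that remain meaningful. Its last step is a standard dimension argument of tame optimization; compare [18].

**Theorem 3.** *Properties of critical fits*

*Let the components be definable in one o-minimal structure. There is a finite partition of $\mathbb R^m$ into definable $C^1$ manifolds, independent of $y$, such that the following hold.*

*i) If $z^*$ is a critical fit for $y$ and lies in the manifold $S$, then $y-z^*$ is orthogonal to the tangent space $T_{z^*}S$.*

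*ii) Outside a definable set of responses of dimension less than $m$, each $y$ has finitely many critical fits.*

*Proof.* By (4), replacing $y'$ by $y$ changes $G_\xi-F(\alpha)$ by at most $2\|y-y'\|N$. A base that is $(\mu,\varepsilon)$-critical for $y'$ is therefore $(\mu+2\|y-y'\|,\varepsilon)$-critical for $y$.

Let $(\zeta(t),y(t))$ be a $C^1$ curve near $t=0$ such that $\zeta(t)$ is a critical fit for $y(t)$. We claim that

$$
\langle\zeta(0)-y(0),\zeta'(0)\rangle=0. \tag{17}
$$

Otherwise, after reversing $t$ if necessary, this product is positive. Apply Lemma 2 to the response $y(0)$, with $c=\|\zeta(0)-y(0)\|^2$. There are $c_1,c_2>0$ such that, for small $t>0$,

$$
c_1t<\|\zeta(t)-y(0)\|^2-c<s_0,\qquad\|y(t)-y(0)\|\le c_2t .
$$

For sufficiently small $\delta<\min\{t,\sigma(c_1t)\}$, there is a base that is $(\delta,\delta)$-critical for $y(t)$ and whose objective value for $y(0)$ lies in $(c+c_1t,c+s_0)$. This base is $((1+2c_2)t,\delta)$-critical for $y(0)$. By (11),

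$$
(1+2c_2)\,t\,\varphi(c_1t)\ge1
$$

for all small $t$. This contradicts the integrability of $\varphi$ and proves (17).

We now show, by induction on dimension, that every definable subset of $\mathbb R^m$ has a partition satisfying i). By (O3), it suffices to treat a definable $C^1$ manifold $S$ of positive dimension. Let $X\subset S$ be the definable set of points $\zeta$ that are critical fits for some $y$ with $y-\zeta\not\perp T_\zeta S$.

Suppose that $\dim X=\dim S$. By (O1) and (O3), such a response $y(\zeta)$ can be chosen as a $C^1$ function on a nonempty open subset of $S$. A curve in this subset whose tangent is not orthogonal to $y(\zeta)-\zeta$ contradicts (17).

Hence $S\cap\overline X$ has smaller dimension than $S$, and the induction hypothesis applies to it. The remaining manifold $S\setminus\overline X$ satisfies i).

For ii), each set $\{(\zeta,y):\zeta\in S,\ y-\zeta\perp T_\zeta S\}$ has dimension $m$. Apply (O3) to its projection onto $y$. ∎

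**Remark.** For components with Lipschitz gradients, critical fits also satisfy an asymptotic condition of the kind studied in [12]. Let $J$ be the Jacobian of $p$ at a $(\delta,\delta)$-critical base, with $\delta\le1$ and $F\le\bar F$. Use (9) with $w=\alpha+d$ and $\|d\|=\delta/(\rho\Gamma^2)$. The second-order terms and the tolerance are $O(\delta\|d\|/\rho)$, so

$$
2\langle r,Jd\rangle+\delta\|Jd\|_1+C\delta\|d\|/\rho\ge0 .
$$

By homogeneity this holds for all $d$. Hence $(1+\|\alpha\|)\|J^\top(2r+v)\|\le C\delta$ for some $v$ with $\|v\|_\infty\le\delta$.

## 3. DCA$^k$ and S-DCA$^k$ for continuous piecewise-linear fitting

The main application in [1, 6] is a difference of two max-affine functions. Then every $g_i$ and $h_i$ is a maximum of finitely many affine functions of $\alpha$. The objective is not coercive, since adding the same affine function to all pieces leaves the model unchanged.

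Linear convergence of DCA-type methods under error bound assumptions is studied in [19]. Here we obtain it directly from Hoffman's bound [20]. In the form we need, it says that the distance from a point of a polyhedron to a fixed nonempty fiber of an affine map on that polyhedron is at most a constant times the residual.

With epigraph variables for $D_{ij}$, $A_i$, $B_i$ and the $\ell_1$ norm, the subproblem of S-DCA$^k$ is a convex quadratic program, as in [1].

**Theorem 4.** *Convergence properties for piecewise-linear fitting*

*Let all components be finite maxima of affine functions, and let each $\gamma^k_{ij}$ be the slope of an active piece. For either scheme put $c=\lim F_k$.*

*i) The original DCA$^k$, which minimizes (3), satisfies $F_{k+1}-c\le\frac12(F_k-c)$ for all large $k$. Its fit converges with error $O(2^{-k/2})$.*

*ii) For S-DCA$^k$ with Rule A, the parameters converge R-linearly to a point satisfying (6).*

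*Proof.* Let $\mathcal P_k$ be the polyhedron on which all pieces selected at iteration $k$ are active. Only finitely many such polyhedra occur. On $\mathcal P_k$, all $D_{ij}$ vanish and $p$ is affine.

Let $\bar r$ be the point of least norm in the polyhedron $p(\mathcal P_k)$. Put $c_k=\|\bar r\|^2$ and $\pi_k=F_k-c_k$. The numbers $c_k$ take finitely many values. With $r=p(\alpha^k)$, the projection inequality gives $\|r-\bar r\|^2\le\pi_k$. By Hoffman's bound, there is $\bar w\in\mathcal P_k$ with $p(\bar w)=\bar r$ and $\|\bar w-\alpha^k\|\le C\sqrt{\pi_k}$.

At $w=(\alpha^k+\bar w)/2$ we have $e(w)=(\bar r-r)/2$. Hence (3) and (4) give

$$
M_{\xi^k}(w)=G_{\xi^k}(w)=\tfrac12\big(\|r\|^2+\|\bar r\|^2\big)=F_k-\pi_k/2. \tag{18}
$$

i) By (18), $F_{k+1}\le F_k-\pi_k/2$. Thus $\pi_k\to0$ and $c_k\to c$. Since $c_k$ takes finitely many values, $c_k=c$ eventually, which proves the contraction. By (2) and (3),

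$$
\|z^{k+1}-z^k\|^2\le2(M_{\xi^k}-F)(\alpha^{k+1})\le2(F_k-F_{k+1}).
$$

Summing the resulting geometric bounds proves the claim about the fit.

ii) The penalty at $w$ is at most $C\mu_k\sqrt{\pi_k}$. Hence (18) yields

$$
\pi_k\le4(F_k-F_{k+1})+C\mu_k^2 .
$$

Again $c_k=c$ eventually. Taking $k=k_j$ gives $s_j=O(4^{-j})$.

Rule A gives $\varepsilon_k\ge\mu_k^{3/2}$. By (14), $\sum_{k\in I_{j+1}}\|d^k\|/\rho_k=O(2^{-j/2})$. So $\rho_k$ is bounded by (8), and $\Gamma_k$ is bounded as well.

Every iteration of $I_{j+1}$ except the last now decreases $F$ by at least a fixed multiple of $4^{-j}$. The sizes of the sets $I_j$ are therefore bounded. Finally, (14) gives $\sum_{k\in I_{j+1}}\|d^k\|=O(2^{-j})$, so the parameters converge R-linearly. Theorem 1 gives (6). ∎

## 4. Conclusions

The fit produced by DCA$^k$ can fail to converge when the parameters diverge. A different successive decomposition removes this failure for all finite semialgebraic convex components and gives a polynomial rate. With a second rule it also gives convergence for components definable in $\mathbb R_{\mathrm{an},\exp}$.

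The analysis assumes exact solution of the subproblems, and the exponent $\kappa$ is not explicit. The limit is a critical fit and need not be a minimizer. Rule B uses extremely small parameters and is mainly of theoretical interest. A numerical study remains to be done.

## Appendix A. Proof of Proposition 1

Put $u=1+\|\alpha\|^2$ and define real rational functions $q_1,q_2$ by

$$
q_1+\mathrm iq_2=(\alpha_1+\mathrm i\alpha_2)^2\,\frac{u+2}{u^2}=\nu e^{2\mathrm i\theta},\qquad\nu=1+\frac1u-\frac2{u^2},
$$

where $\theta$ is the polar angle of $\alpha$. We have $0\le\nu\le9/8$, and for $u>4$ the function $\nu$ decreases to $1$ with negative derivative. Take $y=0$ and

$$
p=(2+q_1,\ 2-q_1,\ 2+q_2,\ 2-q_2).
$$

Then $p_i\ge7/8$ and $F=16+2\nu^2$. The gradients and Hessians of the $p_i$ tend to zero at infinity, and so are bounded.

Let

$$
S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad (Q_1,\dots,Q_4)=(2I+S,\ 2I-S,\ 2I-T,\ 2I+T).
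$$

Choose $K>\max_i\sup\|\nabla^2p_i\|$, and put $h_i=\frac K2\alpha^\top Q_i\alpha$ and $g_i=p_i+h_i$. Since $I\preceq Q_i\preceq3I$, these rational functions are strongly convex with Lipschitz gradients. They define an instance of (1), with $f(x,\alpha)=\langle x,p(\alpha)\rangle$ and the coordinate vectors of $\mathbb R^4$ as data points.

We have $\sum_ip_iQ_i=16I+2q_1S-2q_2T$. In the orthonormal polar frame at $\alpha$, this matrix is

$$
\begin{pmatrix}16&2\nu\\2\nu&16\end{pmatrix},\qquad\text{which tends to}\qquad W=\begin{pmatrix}16&2\\2&16\end{pmatrix}\quad\text{as }\|\alpha\|\to\infty .
$$

Because $r_i>0$, the function $\widehat H_\xi$ is differentiable at $\alpha$. Thus $\beta$ is unique, and DCA$^k$ must minimize (3). For large $\|\alpha\|$ and $\|d\|\le1$ we have $\ell_i(\alpha+d)>0$. Differentiating (3) gives $\nabla M_\xi(\alpha)=\nabla F(\alpha)$ and, in the polar frame at $\alpha$,

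$$
\nabla^2M_\xi(\alpha+d)=4KW+O(\|d\|^2)+o(1).
$$

Here $o(1)$ refers to $\|\alpha\|\to\infty$ and is uniform in $\|d\|\le1$. The leading term comes from $4\ell_iD_{i1}$, and the term $O(\|d\|^2)$ comes from the squares $D_{ij}^2$.

So $M_\xi$ is uniformly strongly convex on a ball of fixed radius around $\alpha$, while $\nabla F(\alpha)\to0$. Being convex, it has a unique global minimizer $\alpha+d$, with $\|d\|=O(\|\nabla F(\alpha)\|)$. This minimizer satisfies

$$
(4KW+o(1))\,d=-\nabla F(\alpha).
$$

The vector $-\nabla F(\alpha)$ is nonzero and points radially outward. In the polar frame we therefore have

$$
d=\frac{\|\nabla F(\alpha)\|}{63K}\Big[\Big(1,-\frac18\Big)+o(1)\Big].
$$

If $\|\alpha^0\|$ is large enough, each step increases the radius by at least a fixed multiple of $\|\nabla F(\alpha^k)\|$. This gradient norm is bounded away from zero on compact annuli contained in $\{u>4\}$. Hence $\|\alpha^k\|\to\infty$.

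The steps tend to zero, and the polar angles can be chosen so that

$$
\theta_{k+1}-\theta_k=\Big(-\frac18+o(1)\Big)\log\frac{\|\alpha^{k+1}\|}{\|\alpha^k\|}.
$$

Thus $\theta_k\to-\infty$ with increments tending to zero. Since $\nu\to1$, the set of limit points of $z(\alpha^k)$ is the circle

$$
\{(2+\cos t,\ 2-\cos t,\ 2+\sin t,\ 2-\sin t):t\in\mathbb R\}.\qquad∎
$$

## References

[1] V. T. Ho, H. A. Le Thi, T. Pham Dinh, DCA-based algorithms for DC fitting, J. Comput. Appl. Math. 389 (2021) 113353.

[2] H. A. Le Thi, T. Pham Dinh, DC programming and DCA: thirty years of developments, Math. Program. 169 (2018) 5–68.

[3] H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013) 91–129.

[4] J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016) 442–465.

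[5] H. A. Le Thi, V. N. Huynh, T. Pham Dinh, Convergence analysis of difference-of-convex algorithm with subanalytic data, J. Optim. Theory Appl. 179 (2018) 103–126.

[6] Y. Cui, J.-S. Pang, B. Sen, Composite difference-max programs for modern statistical estimation problems, SIAM J. Optim. 28 (2018) 3344–3374.

[7] H. A. Le Thi, V. N. Huynh, T. Pham Dinh, Finding directional stationary points of DC programs, arXiv:2605.15838 (2026).

[8] J. Kranz, D. Gallon, S. Dereich, A. Jentzen, SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures, arXiv:2505.09572 (2025).

[9] T. Do, A. Jentzen, B. Kuckuck, On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211 (2026).

[10] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

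[11] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010) 3319–3363.

[12] K. Kurdyka, P. Orro, S. Simon, Semialgebraic Sard theorem for generalized critical values, J. Differential Geom. 56 (2000) 67–92.

[13] D. D'Acunto, Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale, Ann. Polon. Math. 75 (2000) 35–45.

[14] I. Ekeland, Convexity Methods in Hamiltonian Mechanics, Springer, 1990.

[15] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[16] C. Miller, Expansions of the real field with power functions, Ann. Pure Appl. Logic 68 (1994) 79–94.

[17] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994) 19–56; correction, 92 (1995) 427.

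[18] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016) 513–534.

[19] H. Dong, M. Tao, On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming, J. Optim. Theory Appl. 189 (2021) 190–220.

[20] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.
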